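\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\ER}{\exists\R}
\newcommand{\EC}{\exists\C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\half}{\lfloor r/2\rfloor}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\mr}{mr}
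\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Enc}{Enc}

\begin{document}
\title{On the Price of Redundant Atoms in\\ Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a dictionary that represents given signals exactly and as sparsely as possible is \NP-hard even if the dictionary is a basis. We ask what overcompleteness adds to this difficulty, atom by atom. For every fixed number $r$ of atoms in excess of the dimension and every constant $\alpha\geq1$, we determine the complexity of approximating the optimal sparsity within the factor $\alpha$. The problem is complete for the existential theory of the reals if $\alpha<\half+1$, complete for the existential theory of the complex numbers if $\half+1\leq\alpha<r$, and \NP-complete if $\alpha\geq r$. In particular, the exact problem is in \NP\ with one redundant atom and $\ER$-complete with two. Both thresholds also have an unconditional meaning. For rational data and $r\geq1$, the worst-case loss in sparsity is exactly a factor $r$ when passing from real to rational dictionaries, and exactly a factor $\half+1$ when passing from complex to real ones.
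\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} signal models rest on a dictionary, i.e., a matrix $D\in\R^{m\times n}$ such that each signal of interest is a combination of few of its columns (atoms). Given training signals as the columns of $Y\in\Q^{m\times p}$, the noise-free \emph{dictionary learning} problem is
\begin{equation}\label{prob:DL}
\min_{D,X}\ \norm{X}_0\quad\text{s.t.}\quad DX=Y,
\end{equation}
where $\norm{X}_0$, the \emph{weight} of $X\in\R^{n\times p}$, is its number of nonzero entries. Dependent rows of $Y$ can be deleted, so we assume $\rank Y=m$. Then $n\geq m$ is necessary, and we call $r\define n-m$ the \emph{redundancy}.

Tillmann \cite{Til15} proved that \eqref{prob:DL} is strongly \NP-hard, and that approximation within $2^{\log^{1-\varepsilon}m}$ is intractable unless \NP\ has quasi-polynomial algorithms. (For a least-squares variant, see \cite{RTL14}.) He left open whether the decision problem belongs to \NP, even for $n=m$. Both of his proofs take $r=0$, where \eqref{prob:DL} is the matrix sparsification problem \cite{McC83,CP86,GN10}. Thus they say nothing about the role of overcompleteness, although learned dictionaries are commonly overcomplete \cite{AEB06}.

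Results on related problems suggest that redundant atoms could bring in an algebraic kind of difficulty. Rank minimization over an affine space of matrices encodes polynomial equations \cite{BFS99}. Nonnegative matrix factorization does so too \cite{Shi16}, and may require irrational factors \cite{CKMSW17}. Matrix rigidity, which is closely tied to factorizations with one sparse factor \cite{DGW19}, depends on the field: Babai and Kivva \cite{BK21} exhibit a gap of $3/2-o(1)$. Recently, Stade \cite{Sta26} proved a PCP theorem for the existential theory of the reals; see \cite{DHKMV26} for geometric consequences. His problem is $\ER$-hard to approximate within some constant close to~$1$, and can be approximated within~$2$ in nondeterministic polynomial time.

In this paper, we ask how many redundant atoms it takes for such effects to occur in \eqref{prob:DL}, and how large they can be for given $r$. Section~\ref{sect:main} answers both questions exactly, for the dependence on the field (Theorem~\ref{thm:fields}) and for the computational complexity (Theorem~\ref{thm:main}). The matching lower bounds come from a single deterministic reduction, which does not use a PCP theorem; see Section~\ref{sect:reduction}. The question of membership in \NP\ is settled as a special case.

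\begin{rem}\label{rem:classes}
For $\F\in\{\R,\C\}$, the class $\exists\F$ consists of the languages that reduce to the solvability over $\F$ of a system of quadratic equations with rational coefficients. One has $\NP\subseteq\EC\subseteq\ER$, cf.\ \cite{SCM24}. Under the generalized Riemann hypothesis, $\EC$ lies in \textsf{AM}, and hence in the polynomial hierarchy \cite{Koi96}. No such bound is known for $\ER$, for which containment in the counting hierarchy was announced only recently \cite{Mei26,OAI26}. All our reductions are deterministic polynomial-time many-one reductions. A promise problem \emph{belongs to} a class if some language in the class contains all of its yes-instances and none of its no-instances.
\end{rem}

\section{The Complexity at Fixed Redundancy}\label{sect:main}
For a subfield $\F$ of $\C$, let $\opt_r^\F=\opt_r^\F(Y)$ be the optimal value of \eqref{prob:DL} when $n=m+r$ and $D,X$ have entries in $\F$. All vector spaces below are complex, and a subspace is \emph{defined over} $\F$ if it has a basis with entries in $\F$. Let $W$ be the row space of $Y$. Then $\opt_r^\F$ is the least total weight of at most $m+r$ vectors over $\F$ whose span contains $W$. Clearly, $\opt_r^\C\leq\opt_r^\R\leq\opt_r^\Q$.

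\begin{thm}\label{thm:fields}
For every $r\geq1$, with suprema taken over all rational training matrices,
\[
\sup_Y\frac{\opt_r^\Q(Y)}{\opt_r^\R(Y)}=r,\qquad
\sup_Y\frac{\opt_r^\R(Y)}{\opt_r^\C(Y)}=\Big\lfloor\frac r2\Big\rfloor+1 .
\]
\end{thm}

So no method that returns an exact rational factorization can guarantee a ratio below $r$, whatever its running time.

For constants $r\geq0$ and $\alpha\geq1$, let $\mathrm{DL}(r,\alpha)$ be the following promise problem: given $Y$ and a positive integer $B$, distinguish $\opt_r^\R\leq B$ (yes) from $\opt_r^\R>\alpha B$ (no). For $\alpha=1$, this is the decision version of \eqref{prob:DL}.

\begin{thm}\label{thm:main}
For all $r\geq0$ and $\alpha\geq1$, $\mathrm{DL}(r,\alpha)$ is
\begin{enumerate}
\item[(i)] $\ER$-complete if $\alpha<\half+1$;
\item[(ii)] $\EC$-complete if $\half+1\leq\alpha<r$;
\item[(iii)] \NP-complete if $\alpha\geq r$.
\end{enumerate}
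In particular, the decision version of \eqref{prob:DL} is \NP-complete for $n\leq m+1$ and $\ER$-complete for $n=m+2$.
\end{thm}

\begin{rem}
Multiplying $D$ by a small rational number and $X$ by its inverse preserves the weight. Hence, as in \cite{Til15}, both theorems persist under upper bounds on the norms of the atoms.
\end{rem}

\subsection{Upper Bounds}
We first show that a single redundant atom never calls for a larger field. For $r=0$, this can also be derived from the greedy description of sparsest bases \cite{CP86}.

\begin{lem}\label{lem:one}
Let $Y\in\F^{m\times p}$ have rank $m$ and row space $W$. Let $X$ be a complex matrix with $m$ or $m+1$ independent rows whose span contains $W$. Then there is a matrix $X'$ over $\F$ of the same size whose row space contains $W$ and whose support lies in that of $X$. If $\F=\Q$, the encoding length of $X'$ can be taken polynomial in that of $Y$.
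\end{lem}
\begin{IEEEproof}
If there are $m+1$ rows, pick a row $x_0\notin W$. After rescaling, the others are $x_i=\beta_ix_0+G_iY$, where $\beta_i\in\{0,1\}$ and the $G_i$ are the rows of an invertible $m\times m$ matrix $G$. If there are $m$ rows, the same holds with $x_0\define0$.

Fix the $\beta_i$. The pairs $(x_0',G')$ for which $x_0'$ and the vectors $\beta_ix_0'+G_i'Y$ vanish outside the respective original supports are the solutions of a homogeneous linear system over $\F$. On this solution space, $\det G'$ is a nonzero polynomial of degree $m$. It is therefore nonzero at some combination, with coefficients in $\{0,\dots,m\}$, of a basis obtained by Gaussian elimination. This solution yields $X'$.
\end{IEEEproof}

Next, we trade atoms for weight, in the manner of column selection for $\ell_0$ low-rank approximation \cite{BKW17}.

\begin{prop}\label{prop:upper}
For $0\leq j\leq r$, we have $\opt_{r-j}^\C\leq(j+1)\opt_r^\C$. Moreover, for $r\geq1$,
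\begin{align}
\opt_r^\Q\leq\opt_1^\Q&\leq r\cdot\opt_r^\C,\label{eq:upQ}\\
\opt_r^\R&\leq(\half+1)\opt_r^\C.\label{eq:upR}
\end{align}
\end{prop}
\begin{IEEEproof}
Take an optimal complex $X$, delete dependent rows, and sort the rest by nondecreasing weight. Call a row a \emph{pivot} if it is not in the span of $W$ and the earlier rows. There are at most $r$ pivots. Each of the other $m$ rows is a vector of $W$ plus a combination of earlier pivots, and these $m$ vectors form a basis of $W$.

Delete $j$ pivots (all, if there are fewer), together with their terms in these combinations. The resulting rows span $W$ plus the span of the remaining pivots. These pivots are unchanged, and the weight of every other row has grown by a factor of at most $j+1$. This proves the first claim. Taking $j=r-1$ and applying Lemma~\ref{lem:one} gives \eqref{eq:upQ}.

For \eqref{eq:upR}, take $j=\half$, so that $i\leq\lceil r/2\rceil$ pivots remain. If $i\leq1$, Lemma~\ref{lem:one} applies. Otherwise, append the complex conjugates of $i-1$ remaining pivots as new rows. Each pivot is now counted at most $2\leq j+1$ times, so the total weight is still at most $(j+1)\opt_r^\C$. The span $W_1$ of $W$, these $i-1$ pivots and their conjugates is invariant under conjugation, hence defined over $\R$. It has dimension at most $m+2i-2$, and codimension at most one in the span of all rows. Delete dependent rows and apply Lemma~\ref{lem:one} to $W_1$. The result is a real solution with at most $m+2i-1\leq m+r$ rows.
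\end{IEEEproof}

\subsection{Lower Bounds}
We reduce from affine rank minimization. For rational matrices $M_0,\dots,M_{d-1}$ of equal size and $a=(a_0,\dots,a_{d-1})$, put $M(a)\define\sum_la_lM_l$ and
\[
\mr^\F\define\min\{\rank M(a):a\in\F^d,\ a_0\neq0\}.
\]
The central step turns an additive gap $k$ in the rank into a multiplicative gap of almost $k+1$ in the sparsity.

\begin{prop}\label{prop:reduction}
Fix integers $1\leq k<r$ and a number $1\leq\alpha<k+1$. From $M_0,\dots,M_{d-1}$, one can compute in polynomial time an instance $(Y,B)$ such that, for every subfield $\F$ of $\C$,
\begin{enumerate}
\item[(a)] if $\mr^\F\leq r-k$, then $\opt_r^\F(Y)\leq B$;
\item[(b)] if $\mr^\F\geq r$, then $\opt_r^\F(Y)>\alpha B$.
\end{enumerate}
\end{prop}

The proof occupies Section~\ref{sect:reduction}. We first draw the consequences.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fields}]
Proposition~\ref{prop:upper} gives the upper bounds and settles $r=1$. Let $r\geq2$.

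Let $C$ be the companion matrix of $t^r-2$, and let $M_l\define C^l$ for $0\leq l<r$. Irreducibility of $t^r-2$ gives $\mr^\Q=r$. The real polynomial $(t^r-2)/(t-2^{1/r})$ has nonzero constant term and vanishes at all but one of the $r$ distinct eigenvalues of $C$, so $\mr^\R\leq1$. Proposition~\ref{prop:reduction} with $k=r-1$ yields $\opt_r^\Q/\opt_r^\R>\alpha$ for any given $\alpha<r$.

Now let $k\define\half$, let $M_0$ be the identity of order $2(r-k)$, and let $M_1$ be block diagonal with $r-k$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then $\mr^\C=r-k$ and $\mr^\R=2(r-k)\geq r$. Proposition~\ref{prop:reduction} yields the second lower bound.
\end{IEEEproof}

For Theorem~\ref{thm:main}, we need hard inputs for the reduction. They come from moment matrices and the known flat extension argument \cite{CF96,LM09}, which was used in \cite{GRT26} to create rank gaps over finite fields. We include the short proof.

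\begin{lem}\label{lem:moment}
Fix $r\geq2$. From a rational system of quadratic equations, one can compute in polynomial time matrices $M_l$ with $\mr^\C\geq1$ such that $\mr^\R=1$ if and only if the system has a real solution, and $\mr^\C\geq r$ if it has no complex solution.
\end{lem}
\begin{IEEEproof}
Let the equations be $\varphi_i(z)=0$, and let $\Pi_t$ be the space of polynomials in $z$ of degree at most $t$. Consider the linear functionals $\lambda$ on $\Pi_{4r}$ that vanish on all $\varphi_i\Pi_{4r-2}$. If all of them have $\lambda(1)=0$, the system has no solution, and we output only $M_0\define I_r$. Otherwise, choose a rational basis $(\lambda_l)$ of these functionals with $\lambda_0(1)=1$ and $\lambda_l(1)=0$ for $l>0$. Let $M_l$ be the matrix of the form $(\pi,\pi')\mapsto\lambda_l(\pi\pi')$ on $\Pi_{2r}$ in the monomial basis. Then $\mr^\C\geq1$, and evaluation at a real solution gives a real matrix of rank one.

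Conversely, let the form of some $\lambda$ with $\lambda(1)\neq0$ have rank below $r$. Then, for some $t\leq2r-2$, its restrictions to $\Pi_t$ and $\Pi_{t+2}$ have equal rank. Let $V\neq0$ be the quotient of $\Pi_{t+2}$ by the radical of the latter restriction. Then $\Pi_t$ maps onto $V$, so a polynomial vanishes in $V$ if and only if it is orthogonal to $\Pi_t$. If $\pi\in\Pi_{t+1}$ vanishes in $V$, then so does $z_j\pi$, as $z_j\Pi_t\subseteq\Pi_{t+2}$. Thus multiplication by $z_j$ induces an operator $Z_j$ on $V$. Applying these operators to representatives in $\Pi_t$ shows that they commute and satisfy $\varphi_i(Z)=0$. Their eigenvalues at a common eigenvector solve the system. If $\lambda$ is real and the rank is one, the $Z_j$ are real scalars.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We begin with membership. For $\F\in\{\R,\C\}$, we have $\opt_r^\F\leq B$ if and only if the equations $DX=Y$, $e_{ij}^2=e_{ij}$, $X_{ij}(1-e_{ij})=0$ and $\sum e_{ij}=\min\{B,np\}$ are solvable over $\F$. Taking $\F=\R$ handles (i). In case (ii), the condition $\opt_r^\C\leq B$ separates yes- from no-instances, by \eqref{eq:upR}. In case (iii), the condition $\opt_1^\Q\leq rB$ does so for $r\geq1$, by \eqref{eq:upQ}, and $\opt_0^\Q\leq B$ does so for $r=0$, by Lemma~\ref{lem:one}. The same lemma provides certificates of polynomial size for both conditions.

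For hardness in (i), note that $r\geq2$, and let $k\define\half$. Replace each $M_l$ from Lemma~\ref{lem:moment} by a block diagonal matrix of $r-k$ copies. Then $\mr^\R=r-k$ if the system has a real solution, and $\mr^\R\geq2(r-k)\geq r$ otherwise. Apply Proposition~\ref{prop:reduction}.

For hardness in (ii), substitute $z=x+\mathrm{i}y$ in a given system. Write each polynomial as $\varphi'+\mathrm{i}\varphi''$ with $\varphi',\varphi''\in\Q[x,y]$, and impose $\varphi'=\varphi''=0$. A complex solution of the old system gives a real solution of the new one, and a complex solution of the new system gives one of the old. Applied to the new system, Lemma~\ref{lem:moment} thus yields $\mr^\R=1$ if the old system is solvable over $\C$, and $\mr^\R\geq r$ otherwise. Apply Proposition~\ref{prop:reduction} with $k=r-1$.

Hardness in (iii) is Proposition~\ref{prop:NP} below.
\end{IEEEproof}

\section{From Rank Gaps to Sparsity Gaps}\label{sect:reduction}
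We now prove Proposition~\ref{prop:reduction}. The row space $W$ will have about one dimension for each point of a collection of grids. If $M(a)$ has small rank, then $r$ extra atoms let every point be served by a row of $X$ of a certain basic weight. A row of less than $k+1$ basic weights will have at most $r$ degrees of freedom, one of which is scaling. If $\mr^\F\geq r$, it must satisfy $r$ conditions, which is possible only on a few grids.

\subsection{Line Sums}
Take disjoint copies of the grid $[q]^\sigma$, where $[q]=\{1,\dots,q\}$. Let $\cP$ be the set of their points and $\cL$ the set of their axis-parallel lines, so $\abs{\cL}=\sigma\abs{\cP}/q$. Let $R:\C^\cP\to\C^\cL$ map a function to its sums along the lines. For $S\subseteq\cL$, let $E_S$ be the space of vectors in $\im R$ with support in $S$.

\begin{lem}\label{lem:grid}
(a) If $f\neq0$ and $Rf=0$, then $\norm{f}_0\geq2^\sigma$. (b) If $S\neq\emptyset$, then $(\sigma-\log_2\abs{S})\dim E_S\leq\abs{S}$.
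\end{lem}
\begin{IEEEproof}
Since $R$ acts on each grid separately, it suffices to treat one grid. In (a), at least two slices of $f$ perpendicular to the last axis are nonzero, and all their line sums vanish. The claim follows by induction on $\sigma$.

For (b) and nonempty $I\subseteq[\sigma]$, let $f_I$ arise from $f$ by summing out the coordinates in $I$, so that $Rf=(f_{\{i\}})_{i\in[\sigma]}$. For each $i\in I$, the entries of $f_I$ are sums of disjoint groups of entries of $f_{\{i\}}$.

Let $E\subseteq E_S$ be a nonzero subspace. Choose $I$ maximal such that $f_I\neq0$ for some $f$ with $Rf\in E$. All line sums of this $f_I$ vanish, so (a) gives $2^{\sigma-\abs{I}}\leq\norm{f_I}_0\leq\abs{S}$. A suitable entry of $f_I$ defines a nonzero linear functional on $E$. Start with $E=E_S$, and repeatedly replace $E$ by the kernel of such a functional. This produces $\dim E_S$ independent functionals on $E_S$, with sets $I_1,I_2,\dots$ of size at least $\sigma-\log_2\abs{S}$.

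On $E_S$, the functionals with $i\in I_j$ are combinations of the coordinates given by the lines of $S$ in direction $i$. So their number is at most the number of these lines. Summing over $i$ gives $\sum_j\abs{I_j}\leq\abs{S}$.
\end{IEEEproof}

\subsection{The Instance}
Padding with zeros, we assume that the $M_l$ are $d\times d$. Choose a rational $\delta\in(0,\frac12)$ with $(1-\delta)^2(1-2\delta)(k+1)>\alpha$. Then choose $\sigma$ so large that $s\define\lfloor(1-\delta)(k+1)\sigma\rfloor$ satisfies
\begin{gather}
s<(k+1)(\sigma-\log_2s),\label{eq:s1}\\
(1-\delta)(1-2\delta)s>\alpha(\sigma+2).\label{eq:s2}
\end{gather}
These numbers are constants. By \eqref{eq:s1} and Lemma~\ref{lem:grid}, we have $s<2^\sigma$, and $\dim E_S\leq k$ whenever $\abs{S}\leq s$. Put
\begin{align*}
h&\define d(k+1),\qquad q\define d(h+1)\sigma^2,\\
\mu&\define(dk+1)^{ks}(ds+1)^r,\qquad c\define(r+1)s,\\
N_1&\define\mu^2(c+1)(2cq^\sigma+1)^s+c+1,\\
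N_0&\define c\cdot c!\cdot N_1^c,\qquad H\define d\lceil\exp(4s(r+4)/\delta)\rceil,\\
N&\define\max\{(N_0+2)^2,sH\},\\
T&\define\lceil(N+rsH+h)/\delta\rceil.
\end{align*}
All of these are bounded by polynomials in $d$. We use $T$ grids $[q]^\sigma$.

A vector $w\in\cA\define(\C^d)^{\cP\cup\cL}$ consists of one \emph{block} $w_u\in\C^d$ for each point or line $u$. Let $\cC\subseteq\cA$ consist of the vectors of the form
\[
w_u=\begin{cases}(f_0(u),0,\dots,0),&u\in\cP,\\
(Rf_0(u),\dots,Rf_{d-1}(u)),&u\in\cL,\end{cases}
\]
with $f_0,\dots,f_{d-1}\in\C^\cP$, and write $f(w)\define f_0$. The space $\cC$ is a direct sum of identical spaces, one per grid. For a set $S$ of blocks, $\cA[S]$ and $\cC[S]$ denote the subspaces of vectors that vanish outside $S$.

Each line $u$ receives vectors $g_u\in\Z^k$ and $b_u\in\Z^d$, specified below. Define $\Phi=(\Phi_1,\Phi_2):\cA\to\C^{d\times k}\times\C^d\cong\C^h$ by
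\[
\Phi_1(w)\define\sum_{u\in\cL}w_ug_u^\top,\qquad
\Phi_2(w)\define\sum_{u\in\cL}M(w_u)b_u,
\]
and let $W_0\define\cC\cap\ker\Phi$. Let $\Enc$ replace every block $a$ by its Reed--Solomon codeword $(\sum_la_lt^l)_{t\in[H]}$. The rows of $Y$ are a rational basis of $W\define\Enc(W_0)$, and
\[
B\define(\sigma+2)H\abs{\cP}.
\]

The entries $\theta_1,\dots,\theta_L$ of all the $g_u$ and $b_u$ are chosen to imitate generic numbers. Let $\nu\define4(ks+r)$ and $Z\define\nu(dk+r)L^\nu$, and put
\[
e_i\define\sum_{j=0}^{\nu-1}(iZ)^j,\qquad\theta_i\define2^{\Delta e_i},
\]
with a positive integer $\Delta$ to be fixed shortly. Let $v\in\Z^L$ be nonzero, with $\norm{v}_0\leq\nu$ and $\norm{v}_\infty\leq dk+r$. The integers $\sum_iv_ii^j$ for $0\leq j<\nu$ have absolute value below $Z$, and by Vandermonde's determinant they do not all vanish. Hence $\sum_iv_ie_i\neq0$, and so
\begin{equation}\label{eq:sep}
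\prod\nolimits_i\theta_i^{v_i}\notin(2^{-\Delta},2^\Delta).
\end{equation}

For each set $S$ of at most $s$ lines with $E_S\neq0$, compute an integer basis $z^1,\dots,z^j$ of $E_S$; recall that $j\leq k$. Then $\det(\sum_uz^i_u\,(g_u)_{i'})_{i,i'\leq j}$ is a nonzero multilinear integer polynomial in the entries of the $g_u$. Take the least $\Delta$ such that $2^\Delta$ exceeds $\mu$ and, for each of these polynomials, the sum of the absolute values of its coefficients. There are polynomially many sets $S$, and $\Delta$ and the $e_i$ are polynomially bounded. So the construction takes polynomial time.

By \eqref{eq:sep}, the term with the largest monomial in each of these determinants outweighs all other terms together. Thus $z\mapsto\sum_uz_ug_u$ is injective on $E_S$. With Lemma~\ref{lem:grid}(a) and $s<2^\sigma$, we obtain for every $w\in\cC$ with at most $s$ nonzero blocks:
\begin{align}
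\Phi_1(w)=0\ &\Longrightarrow\ w=0,\label{eq:inj}\\
f(w)\neq0\ &\Longrightarrow\ (w_u)_0\neq0\text{ for some }u\in\cL.\label{eq:mark}
\end{align}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:reduction}(a)]
Let $a\in\F^d$ satisfy $a_0=1$ and $\rank M(a)\leq r-k$. The space
\[
U\define\{ag^\top:g\in\C^k\}\times\im M(a)
\]
has dimension at most $r$. Hence $V\define\cC\cap\Phi^{-1}(U)$ is defined over $\F$, contains $W_0$, and has dimension at most $m+r$.

For each point, $V$ contains the vector with block $(1,0,\dots,0)$ at this point, block $a$ at the $\sigma$ lines through it, and zeros elsewhere. These $\abs{\cP}$ vectors, together with a basis of $V\cap\ker f$, form a basis of $V$.

The space $\cC\cap\ker f$ has a rational basis of at most $d\abs{\cL}$ vectors with $\sigma$ nonzero blocks each. Its subspace $V\cap\ker f$ has codimension at most $h$, so it has a basis over $\F$ whose members combine at most $h+1$ of these vectors. This basis has at most $d\abs{\cL}(h+1)\sigma=\abs{\cP}$ nonzero blocks in total. Encoding the whole basis of $V$ thus gives a solution of weight at most $B$.
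\end{IEEEproof}

\subsection{Excluding Sparse Solutions}
From now on, assume $\mr^\F\geq r$. A vector \emph{touches} a grid if it has a nonzero block there, and \emph{marks} the grid if it has a nonzero point block there. We first consider vectors with few nonzero blocks.

\begin{lem}\label{lem:blocks}
Let $\cX\subseteq\cA$ be a set of vectors over $\F$ with at most $s$ nonzero blocks each. If their span has dimension at most $r$ modulo $W_0$, then together they mark at most $N_0$ grids.
\end{lem}
\begin{IEEEproof}
Suppose not. Choose $\xi_1,\dots,\xi_r\in\cX\cup\{0\}$ that span $\cX$ modulo $W_0$.

\emph{Step 1: Many vectors of the same shape.} For each marked grid $\tau$, choose an $x\in\cX$ marking it, and form the set of grids touched by any of $x,\xi_1,\dots,\xi_r$. This set contains $\tau$ and has size at most $c$, so more than $c!\,N_1^c$ distinct sets arise. By the sunflower lemma \cite{ER60}, there are $N_1$ of them whose pairwise intersections all equal one set, the \emph{core}. The $\xi_i$ touch only core grids.

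Keep one pair $(\tau,x)$ for each of these $N_1$ sets, and discard the at most $c$ pairs with $\tau$ in the core. After the non-core grids of each set are renumbered $1,2,\dots$, there are at most $(c+1)(2cq^\sigma+1)^s$ possibilities for their number and the set of nonzero blocks of $x$. So we find more than $\mu^2$ vectors $x^1,x^2,\ldots\in\cX$ with the following properties. The set of nonzero blocks of $x^j$ is $S_0\cup S_j$, where $S_0$ lies in the core. The $S_j$, $j\geq1$, lie in pairwise disjoint sets of non-core grids, and coincide up to renaming these grids. Each $x^j$ marks a non-core grid.

Identify all the spaces $\cC[S_j]$, $j\geq1$, with $\cC[S_1]$, and let
\[
\cK\define\cC\cap\big(\cA[S_0]+\spn\{\xi_1,\dots,\xi_r\}\big).
\]
Let $y=(g,b)$ be indeterminates standing for the $g_u,b_u$ on the lines of $S_1$, and let $y^j$ be the actual values on $S_j$. Write $\Phi^y$ for the map $\Phi$ on $\cC[S_1]$ with these indeterminates. Consider the homogeneous linear system
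\begin{equation}\label{eq:system}
\Phi(w')+\Phi^y(w'')=0,\qquad(w',w'')\in\cK\times\cC[S_1].
\end{equation}
Let $A(y)$ be its matrix with respect to bases over $\F$. Let $A^+(y)$ be the matrix obtained by adding the equations $f(w'')=0$.

Subtracting a combination of the $\xi_i$ from $x^j$ gives a vector of $W_0$. Its core and non-core parts solve \eqref{eq:system} at $y^j$, with $f(w'')\neq0$. Therefore,
\begin{equation}\label{eq:drop}
\rank A(y^j)<\rank A^+(y^j)\quad\text{for all }j.
\end{equation}
Moreover, $\cC[S_0]\times\cC[S_1]$ has codimension at most $r$ in $\cK\times\cC[S_1]$. By \eqref{eq:inj}, it contains no nonzero solution of the $\Phi_1$-equations at $y^j$. So the $\Phi_1$-equations alone have a solution space of dimension at most $r$ at $y^j$, and hence for generic $g$.

\emph{Step 2: $A$ and $A^+$ have the same generic rank.} Rational points are Zariski dense. So we can fix a rational $g$ such that the $\Phi_1$-equations have a solution space $\cN$ of dimension at most $r$, and such that $A(g,b)$ and $A^+(g,b)$ attain the generic ranks of $A$ and $A^+$ for all $b$ outside a proper subvariety.

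Consider the constructible set of pairs $([w',w''],b)$ such that $[w',w'']$ lies in the projective space of $\cN$, the $\Phi_2$-equations hold, and $\rank M(w''_u)\geq r$ for some line $u\in S_1$. The projective space has dimension at most $r-1$. Each fiber over it is empty or an affine space of codimension at least $r$ in the space of all $b$, because $b_u$ enters the equations through $M(w''_u)b_u$. Hence the $b$ occurring in such pairs lie in a proper subvariety.

Choose a rational $b$ outside both subvarieties. If the two ranks differed at $(g,b)$, then \eqref{eq:system} would have a solution \emph{over $\F$} with $f(w'')\neq0$. By \eqref{eq:mark} and $\mr^\F\geq r$, some line $u\in S_1$ would satisfy $\rank M(w''_u)\geq r$. This contradicts the choice of $b$.

\emph{Step 3: The $y^j$ cannot all be exceptional.} By Step~2 and \eqref{eq:drop}, the rank of $A$ at every $y^j$ is below its generic rank. Take a maximal generically independent set of $\Phi_1$-rows of $A$. It can be extended to a maximal generically independent set of rows by at most $r$ of the $\Phi_2$-rows. Let $P(y)\not\equiv0$ be a maximal minor on these rows. Then $P(y^j)=0$ for all $j$.

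The polynomial $P$ has degree at most $dk$ in the at most $ks$ variables $g$, and degree at most $r$ in the at most $ds$ variables $b$. So it has at most $\mu$ terms, each involving at most $ks+r$ variables. As these terms sum to zero at $y^j$, the two largest of their absolute values have a ratio in $[1,\mu]$.

Since there are more than $\mu^2$ indices, some $j\neq j'$ have the same ordered pair of largest terms. The quotient of their ratios lies in $[1/\mu,\mu]$, and the coefficients of $P$ cancel in it. Since $y^j$ and $y^{j'}$ consist of disjoint sets of the $\theta_i$, this quotient is $\prod_i\theta_i^{v_i}$ with $v\neq0$, $\norm{v}_0\leq\nu$ and $\norm{v}_\infty\leq dk+r$. This contradicts \eqref{eq:sep}, as $2^\Delta>\mu$.
\end{IEEEproof}

The rows of a solution $X$ need not consist of codewords, so a row of small weight may have many nonzero blocks. We deal with this by dependent random choice \cite{FS11}. The randomness is used only in the analysis.

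\begin{IEEEproof}[Proof of Proposition~\ref{prop:reduction}(b)]
Let $X$ be a solution over $\F$; its rows span a space of dimension at most $r$ modulo $W$. Call a row \emph{light} if its weight is at most $(1-\delta)sH$. We claim that the light rows mark at most $\delta T$ grids.

Choose at most $r$ light rows that span all light rows modulo $W$. They touch at most $rsH$ grids. On every other grid, each light row agrees with a vector of $W$, and so consists of codewords. If the claim fails, there are $N$ distinct such grids $\tau_1,\dots,\tau_N$, marked by light rows $x^1,\dots,x^N$ (not necessarily distinct).

Call a block of a row \emph{thin} if its weight is at most $(1-\delta)H$. A light row has at most $s$ blocks that are not thin. Let $t\define\lfloor\delta\ln N/(2s)\rfloor$; since $N\geq H$, we have $t\geq\delta\ln N/(4s)$. In every block, sample $t$ of the $H$ positions, uniformly and independently. Say that $j$ \emph{survives} if $x^j$ vanishes at the sampled positions of all its thin blocks. Since $1-\beta\geq\exp(-\beta/\delta)$ for $0\leq\beta\leq1-\delta$, each $j$ survives with probability at least $\exp(-ts/\delta)\geq N^{-1/2}$.

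Call the sample \emph{bad} if, in some block, some $r+1$ of the $x^j$ (repetitions allowed) have fewer than $d$ common zeros and yet vanish at all sampled positions. The $x^j$ are nonzero in at most $NsH\leq N^2$ blocks altogether. So the sample is bad with probability at most $N^{r+3}(d/H)^t\leq1/N$. Consequently, some sample that is not bad has at least $\sqrt N-1>N_0$ survivors. Fix it.

For a block $u$, let $V_u\subseteq\C^H$ be the span of those blocks $x^j_u$ of survivors that are thin. Any $r+1$ of them have at least $d$ common zeros, so their span contains no nonzero codeword. But the $u$-blocks of the rows of $X$ span a space of dimension at most $r$ modulo the code. So any $r+1$ of these thin blocks are dependent. It follows that $V_u$ is spanned by at most $r$ of them, and contains no nonzero codeword. Hence there is a linear map $\C^H\to\C^d$ over $\F$ that inverts the encoding and vanishes on $V_u$.

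Apply these maps blockwise to the surviving rows. The images have at most $s$ nonzero blocks each. They span a space of dimension at most $r$ modulo $W_0$, because $W$ is mapped onto $W_0$. The image of $x^j$ still marks $\tau_j$, because $x^j$ consists of codewords there. This contradicts Lemma~\ref{lem:blocks} and proves the claim.

Thus all light rows vanish on some set of at least $(1-\delta)\abs{\cP}$ point blocks. Select one column from each of these blocks. The map $f:\cC\to\C^\cP$ is onto, and $W_0$ has codimension at most $h\leq\delta\abs{\cP}$ in $\cC$. So the selected columns of $Y$ have rank at least $(1-2\delta)\abs{\cP}$. At least that many rows of $X$ are nonzero on these columns, and none of them is light. By \eqref{eq:s2},
\[
\norm{X}_0\geq(1-2\delta)(1-\delta)sH\abs{\cP}>\alpha B.
\]
\end{IEEEproof}

\subsection{\NP-Hardness for Every Constant Factor}
Only the hardness part of Theorem~\ref{thm:main}(iii) remains. We use the following result of Arora, Babai, Stern and Sweedyk \cite{ABSS97} on minimizing the number of violated linear equations. For every constant $\gamma>1$, given $A\in\Q^{\ell\times d}$ and an integer $1\leq K\leq\ell$, it is \NP-hard to distinguish whether $\min\{\norm{Aa}_0:a_0\neq0\}$ is at most $K$ or exceeds $\gamma K$. This minimum is the same over $\Q$ and $\C$.

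\begin{prop}\label{prop:NP}
$\mathrm{DL}(r,\alpha)$ is \NP-hard for all $r\geq0$ and $\alpha\geq1$.
\end{prop}
\begin{IEEEproof}
Choose $\sigma$ with $\gamma\define2^\sigma>\alpha(r+1)(\sigma+2)$, and take a single grid $[q]^\sigma$ with $q\define d\ell\sigma$. Let $W$ consist of all vectors formed by $K$ copies of some $f\in\C^\cP$, followed by $(Aw_u)_{u\in\cL}$, where $w_u\in\C^d$ and $(w_u)_0=Rf(u)$. Let the rows of $Y$ be a rational basis of $W$, and let $B\define(\sigma+2)Kq^\sigma$.

Suppose that a rational $a$ satisfies $a_0=1$ and $\norm{Aa}_0\leq K$. For each point, let $f$ be its indicator function, and let $w_u=a$ on the lines through it and $w_u=0$ elsewhere. This gives $q^\sigma$ vectors of weight at most $(\sigma+1)K$. The part of $W$ with $f=0$ is spanned by at most $d\abs{\cL}$ vectors of weight at most $\ell$, and $d\abs{\cL}\ell=q^\sigma$. Hence $\opt_r^\R\leq B$.

If the minimum exceeds $\gamma K$, then every vector of $W$ with $f\neq0$ has weight at least $\gamma K$. Indeed, either $Rf\neq0$, or Lemma~\ref{lem:grid}(a) applies. A basis of $W$ contains at least $q^\sigma$ such vectors. By Proposition~\ref{prop:upper}, $\opt_r^\R\geq\opt_0^\C/(r+1)>\alpha B$.
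\end{IEEEproof}

\section{Concluding Remarks}
We have classified dictionary learning for every fixed redundancy and every constant approximation factor. With at most one redundant atom, the difficulty lies in choosing the zero pattern of the coefficients, and rational dictionaries are optimal. From the second redundant atom on, the problem encodes arbitrary polynomial systems. The two factors at which its complexity drops are exactly the worst-case costs of passing from complex to real dictionaries and from real to rational ones.

The numbers $\theta_i$ have polynomial encoding length but exponential magnitude. So, in contrast to the \NP-hardness result of \cite{Til15}, parts (i) and (ii) of Theorem~\ref{thm:main} are not established in the strong sense, and we do not know whether the same thresholds hold for binary training data. Also, the degree of the running time of our reduction grows with $r$ and as $\alpha$ approaches the threshold. Proposition~\ref{prop:upper} holds for all $r$, but we have not shown matching hardness when $r$ grows with the input. Finally, our arguments rely on the exact constraint $DX=Y$. It would be interesting to know whether any of these thresholds has a counterpart when a representation error is allowed.

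\end{document}
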